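# Global Convergence of Bayesian Replicator Dynamics in Large Gaussian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics with logarithmic payoffs describe two agents who weigh their strategies by Bayesian evidence. Ruiz-Serra, Ay and Harré classified these dynamics for two actions and showed that they eliminate a strictly dominant strategy. A typical large game has no dominance, and expected-utility learning in such games is often observed to be chaotic. We determine the outcome under logarithmic payoffs.

Take an $n\times m$ game with standard Gaussian payoffs, independent between cells, with $n/m$ bounded above and below. The two payoffs in a cell may have any correlation, from zero-sum to common interest. With probability $1-O(1/n)$, at every rate of memory loss, one point attracts all interior orbits. This point is a pure profile up to and including a critical rate, asymptotic to $\sqrt{2n\ln n}$ in square games, and is interior beyond it. With probability tending to one, the pure profile is given by an explicit worst-reply formula and is not a Nash equilibrium. Each agent settles on one of its few actions of lowest average payoff, and on the lowest with limiting probability about $0.54$. Global convergence needs Gaussian randomness only in the row sums. The rest of the game may be arbitrary, subject to an operator-norm bound that is sharp up to a constant factor.

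## I. Introduction

A replicator agent can score its strategies by expected payoff or by accumulated log-evidence. Ruiz-Serra, Ay and Harré [1] showed that the second choice is Bayesian updating in every bimatrix game, and that it drives out a strictly dominant strategy. Their classification covers two actions per player, and they name larger games and memory loss among the next problems. Dominance gives little guidance there: in an $n\times m$ matrix with independent, identically distributed continuous entries, some row dominates another with probability at most $n^22^{-m}$.

We determine the long-run outcome in almost all large Gaussian games whose players have comparable numbers of actions. The result holds for every interior prior and every rate of memory loss. Section II assigns a critical rate to each game and relates it to the growth of orbits. Section III gives a deterministic condition for global convergence. Section IV proves that large Gaussian games satisfy it and identifies the selected profile (Theorem IV.2).

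Formally, let $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{m\times n}$ be the payoff matrices, with $n,m\ge2$. The mixed strategies $x$ and $y$ lie in the open simplices and follow

$$
\begin{aligned}
\dot x_i&=x_i\,(f^A_i-x\cdot f^A), & f^A&=A\ln y-\theta\ln x,\\
\dot y_j&=y_j\,(f^B_j-y\cdot f^B), & f^B&=B\ln x-\theta\ln y .
\end{aligned}\tag{1}
$$

Here $\theta\ge0$ is the memory-loss rate of Sato and Crutchfield [2]. The model of [1] is the case $\theta=0$. All orbits below are interior orbits.

### A. Logarithmic Payoffs

The reading of replicator dynamics as inference is due to Shalizi [3] and Harper [4]. Fitness linear in log-probabilities was introduced by Ay and Erb [5]. Their explicit solution applies when all payoff rows have the same sum, because the equations are then linear in log-odds. Unequal row sums add a nonlinear term, whose coefficient is called the *intrinsic bias* in [1]. We show that in large Gaussian games this term decides the outcome.

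### B. Large Random Games

In a *Gaussian game* the pairs $(A_{ij},B_{ji})$ are independent and bivariate normal, with mean $0$, variance $1$ and correlation $\Gamma\in[-1,1]$. For expected-utility learning in this ensemble, Galla and Farmer [6] found a wide region of cycles and high-dimensional chaos, using simulation and path-integral methods. Sanders, Farmer and Galla [7] extended that picture to many players. Recent rigorous work describes best-response cycles in random games [8] and gives convergence certificates for the expected-utility replicator flow [9]. These studies do not treat logarithmic payoffs, and we know of no earlier result on (1) in large random games.

The mechanism for (1) comes from normalisation. The normalising term of a concentrated belief is close to its largest log-odds, and it acts on the other agent through the row sums. In a square game the largest centred row sum has size $\sqrt{2n\ln n}$, whereas the rest of the payoff matrix has operator norm $O(\sqrt n)$. The normalising feedback is therefore the stronger force once the log-odds resemble the row sums.

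The difficulty is to show that every orbit reaches this regime, including orbits whose priors are chosen with knowledge of the game. Convexity reduces that question to a two-parameter family of linear feasibility problems.

## II. The Critical Rate of a Game

### A. Centred Log Coordinates

Let $X_n\subset\mathbb R^n$ be the space of vectors with zero sum. In any dimension, $\Pi$ denotes the orthogonal projection onto that space. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $|\cdot|_\infty$ for the maximum norm. Put

$$h(v)=\max_i v_i,\qquad L(v)=\ln\sum_i e^{v_i},\qquad \mathcal C_n=\{u\in X_n:h(u)\le1\}.$$

The set $\mathcal C_n$ consists of the vectors $\mathbf 1-np$ with $p$ a probability vector. For $v\in X_n$ we have

$$|v|\le n\,h(v),\qquad \max\{h(v),\ln n\}\le L(v)\le h(v)+\ln n. \tag{2}$$

Split the game into its *interactions* and its *biases*,

$$\tilde A=\Pi A\Pi,\quad \tilde B=\Pi B\Pi,\qquad a=-\Pi A\mathbf 1,\quad b=-\Pi B\mathbf 1 .$$

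On $X=X_n\times X_m$ define $M(v,w)=(\tilde Aw,\tilde Bv)$, and for $c\in\mathbb R^2$ define $Ec=(c_2a,\,c_1b)$. Let $v=\Pi\ln x$, $w=\Pi\ln y$ and $z=(v,w)$. Since $\ln x=v-L(v)\mathbf 1$, system (1) becomes

$$\dot z=Mz+E\big(L(v),L(w)\big)-\theta z. \tag{3}$$

This vector field is globally Lipschitz, so orbits exist for all time.

### B. Admissible Pairs

**Definition II.1 (Critical rate).** A pair $\alpha,\beta\ge0$ is *admissible* if there are $u\in\mathcal C_n$ and $u'\in\mathcal C_m$ with

$$\alpha u=a+\tilde Au',\qquad \beta u'=b+\tilde Bu. \tag{4}$$

The *critical rate* $\lambda_*$ is the infimum of $\sqrt{\alpha\beta}$ over admissible pairs.

For large $\alpha=\beta$ the solution of (4) is small, so $\lambda_*$ is finite. With $u=\mathbf 1-np$ and $u'=\mathbf 1-mq$, equations (4) say that

$$Aq-\tfrac nm\alpha\,p\quad\text{and}\quad Bp-\tfrac mn\beta\,q\quad\text{are constant vectors.} \tag{5}$$

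These are the indifference conditions of the game in which each player pays a quadratic penalty on its own mixture.

### C. Growth of Orbits

We now relax (3), keeping only the inequality $L\ge h$. A *relaxed orbit* is a curve $Z=(V,W):[0,\infty)\to X$, together with a continuous $c:[0,\infty)\to\mathbb R^2$, such that

$$\dot Z=MZ+Ec,\qquad c_1\ge h(V),\quad c_2\ge h(W). \tag{6}$$

Its *exponent* is the infimum of those $s$ for which $\int_0^\infty e^{-st}(c_1+c_2)\,dt<\infty$. There are two sources of relaxed orbits.

- An orbit of (3) gives $Z=e^{\theta t}z$ and $c=e^{\theta t}(L(v),L(w))$. The exponent is finite and at least $\theta$. It equals $\theta$ if $z$ is bounded.
- A solution of (4) with $\sigma=\sqrt{\alpha\beta}>0$ gives $Z=e^{\sigma t}(\sqrt\alpha\,u,\sqrt\beta\,u')$ and $c=e^{\sigma t}(\sqrt\alpha,\sqrt\beta)$. The exponent is $\sigma$.

**Proposition II.1 (Every exponent comes from an admissible pair).** *Suppose $a\ne0$ and $b\neq0$. For every $\theta\ge0$ and every orbit of (3), the exponent $\sigma$ of the associated relaxed orbit equals $\sqrt{\alpha\beta}$ for an admissible pair. Hence $\sigma\ge\lambda_*$, and no forward orbit of (3) is bounded when $\theta<\lambda_*$.*

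*Proof.* By (2), $|Z|$ and $|\dot Z|$ are at most a constant times $c_1+c_2$. This justifies the integrations by parts below.

Suppose first that $\sigma>0$. For $\varepsilon>0$ let $\omega(t)=e^{-\sigma t-\varepsilon|t-T|}$ and $Q=\int_0^\infty\omega\,(c_1+c_2)\,dt<\infty$. As $T\to\infty$,

$$Q/\omega(0)\ge\int_0^Te^{-(\sigma-\varepsilon)t}(c_1+c_2)\,dt\to\infty .$$

Choose $T$ with $\omega(0)\le\varepsilon Q$, and set $\bar Z=Q^{-1}\int\omega Z$ and $\bar c=Q^{-1}\int\omega c$. Then $\bar c_1+\bar c_2=1$. Convexity of $h$ gives $h(\bar V)\le\bar c_1$ and $h(\bar W)\le\bar c_2$. Since $|\dot\omega+\sigma\omega|\le\varepsilon\omega$, integrating (6) against $\omega$ gives $\sigma\bar Z=M\bar Z+E\bar c+O(\varepsilon)$.

Pass to a subsequential limit as $\varepsilon\to0$, so that

$$\sigma\bar V=\tilde A\bar W+\bar c_2a,\qquad\sigma\bar W=\tilde B\bar V+\bar c_1b .$$

If $\bar c_1=0$, then $\bar V=0$, so $\bar W=0$ and $a=0$, a contradiction. Likewise $\bar c_2>0$. Now $u=\bar V/\bar c_1$ and $u'=\bar W/\bar c_2$ solve (4) with $\alpha=\sigma\bar c_1/\bar c_2$ and $\beta=\sigma\bar c_2/\bar c_1$.

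Suppose next that $\sigma=0$, and let hats denote Laplace transforms at $s>0$. By (2), $\hat c_1,\hat c_2\ge(\ln2)/s$. Put

$$u=\hat V/\hat c_1\in\mathcal C_n,\quad u'=\hat W/\hat c_2\in\mathcal C_m,\quad \alpha=s\hat c_1/\hat c_2,\quad\beta=s\hat c_2/\hat c_1 .$$

These satisfy (4) up to the errors $V(0)/\hat c_2$ and $W(0)/\hat c_1$, which vanish as $s\to0$. Also $\alpha\beta=s^2$. If $\beta\to\infty$ along a sequence $s\to0$, then $u'\to0$ and $\alpha\to0$, which forces $a=0$. So $\beta$ stays bounded, and similarly so does $\alpha$. A subsequential limit is admissible and has $\alpha\beta=0$. ∎

The argument is an exponentially weighted form of the time averaging used for classical replicator equations [10]. Relations such as (6) are convex processes, and the idea that their eigenvalues govern growth is established in control theory [11, 12].

## III. Convergence in Bias-Led Games

**Definition III.1 (Bias-led and tie-free games).** Let $\rho=10^{-3}$ and $\ell_0=\min\{h(a),h(b),\lambda_*\}$. A game is *bias-led* if $\ell_0>0$ and there are norms $\|\cdot\|\ge|\cdot|_\infty$ on $X_n$ and $X_m$ such that

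$$\|a\|\le2h(a),\quad\|b\|\le2h(b),\quad\|\tilde Aw\|\le\rho\ell_0\|w\|,\quad\|\tilde Bv\|\le\rho\ell_0\|v\|$$

for all $v,w$. It is *tie-free* if, in every solution of (4) with $h(u)=h(u')=1$, each of $u$ and $u'$ has a single largest entry.

The freedom to choose the norms matters. For random games we will build them from the interactions.

**Theorem III.1 (One attractor at every memory-loss rate).** *In a bias-led, tie-free game, (4) has a solution with $\alpha\beta=\lambda_*^2$, $h(u)=h(u')=1$ and $\|u\|,\|u'\|\le4$ for which the following holds. Let $i^*$ and $j^*$ index the largest entries of $u$ and $u'$.*

1. *If $0\le\theta\le\lambda_*$, every orbit of (1) converges to the pure profile $(i^*,j^*)$. If $\theta<\lambda_*$, then moreover*
$$e^{-(\lambda_*-\theta)t}z(t)\to C\,(\sqrt\alpha\,u,\sqrt\beta\,u'),$$
*where $C>0$ depends on the orbit. The other actions therefore die out doubly exponentially fast.*
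2. *If $\theta>\lambda_*$, all orbits converge to the same interior rest point.*

*Proof sketch.* Appendix A gives the full proof. By Proposition II.1, every orbit has a larger exponent than the interactions alone can produce. This forces it into an invariant cone around the biases. A Perron–Frobenius argument in that cone gives a dominant eigenvalue, which equals $\lambda_*$. The cone also defines a norm in which distances between orbits grow at rate at most $\lambda_*-\theta$. This gives contraction above the threshold and enough control to identify the limit at and below it. ∎

**Remark III.1 (Selection of worst replies).** For the solution in the theorem, $p_{i^*}=0$ and all other entries of $p$ are positive. By (5), $i^*$ is the unique *worst* reply to $q$, and likewise $j^*$ is the unique worst reply to $p$. In bias-led, tie-free games, the inversion found in [1] therefore occurs even when no strategy dominates another.

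**Remark III.2 (The Prisoner's Dilemma).** Suppose each player gains $\Delta>0$ by defecting, against either action. Then $\tilde A=\tilde B=0$, $a=b=(\Delta,-\Delta)$ and $\lambda_*=\Delta$. The game is tie-free, and is bias-led in the maximum norm. It was suggested in [1] that memory loss would move the cooperative attractor into the interior. In this game that happens exactly when $\theta>\Delta$.

## IV. Selection in Large Random Games

Throughout this section $d=\min(n,m)$, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

### A. Arbitrary Interactions with Gaussian Biases

The main task is to bound $\lambda_*$ from below. The linear system (4) may be singular or nearly so, and the following estimate allows for this.

**Lemma IV.1 (Gaussian vectors avoid images of the simplex).** *Let $\mathcal X\subset\mathbb R^D$ be $X_n$, $X_m$ or $X_n\times X_m$, and let $\mathcal C=\{z\in\mathcal X:h(z)\le1\}$. Let $T:\mathcal X\to\mathcal X$ be linear, with $|T|\le\Lambda=\frac13\sqrt{\ln D}$. Let $\xi$ be a Gaussian vector in $\mathcal X$ whose covariance is at least the identity. If $D$ exceeds an absolute constant, then*

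$$\Pr\big(\operatorname{dist}(\xi,T\mathcal C)\le D^{-3}\big)\le D^{-30}.$$

*Proof.* By (2), $|z|\le D$ on $\mathcal C$. Call a singular value of $T$ small if it is below $D^{-3}$.

Suppose there are at least twenty small singular values. On the event in question, the components of $\xi$ along twenty corresponding left singular vectors are at most $2D^{-2}$ in modulus. Their joint density is at most $1$, so the probability is at most $(4D^{-2})^{20}\le D^{-30}$.

Otherwise, replace the small singular values by $1$ to obtain $T'$. Then $|T'|\le\Lambda$ and $|T'^{-1}|\le D^3$. The map $R=I-T'^{-1}T$ has norm at most $1$ and rank below twenty. If $\xi=Tz+e$ with $z\in\mathcal C$ and $|e|\le D^{-3}$, then

$$h(T'^{-1}\xi+Rz)=h(z+T'^{-1}e)\le2 .$$

The ball of radius $D$ in the range of $R$ has a $1$-net with at most $(3D)^{20}$ points. For one net point $\nu$ we must have $h(T'^{-1}\xi+\nu)\le3$.

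Fix $\nu$. The Gaussian vector $T'^{-1}\xi+\nu$ has covariance at least $\Lambda^{-2}I$ on $\mathcal X$. It therefore has the law of $G_{\mathcal X}/\Lambda+Y$. Here $G$ is standard Gaussian in $\mathbb R^D$, $G_{\mathcal X}$ is its projection onto $\mathcal X$, and $Y\in\mathcal X$ is independent of $G$.

The vector $G-G_{\mathcal X}$ consists of one or two block averages. It is independent of $(G_{\mathcal X},Y)$ and is entrywise non-positive with probability at least $1/4$. Hence

$$\Pr\big(h(G_{\mathcal X}/\Lambda+Y)\le3\big)\le4\Pr\big(h(G/\Lambda+Y)\le3\big)=4\,\mathbb E\prod_{i=1}^D\Phi\big(\Lambda(3-Y_i)\big)\le4\,\Phi(3\Lambda)^D .$$

The last step uses the concavity of $\ln\Phi$ and $\sum_iY_i=0$. For large $D$ we have $1-\Phi(\sqrt{\ln D})\ge D^{-2/3}$. The total probability is thus at most $4(3D)^{20}e^{-D^{1/3}}\le D^{-30}$. ∎

**Theorem IV.1 (Gaussian biases force global convergence).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $\max(n,m)\le d^2$. Fix any interactions with $|\tilde A|,|\tilde B|\le\kappa$, where $0<\kappa\le c_0\sqrt{d\ln d}$. Let $a=\sqrt m\,\Pi g$ and $b=\sqrt n\,\Pi g'$, with $g,g'$ independent standard Gaussian vectors. Then, with probability at least $1-C_0/d$, the game is bias-led and tie-free, so Theorem III.1 applies.*

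*Proof.* We may assume that $d$ is large. Put $s=\frac16\sqrt{d\ln d}$ and choose $c_0$ so that $2\kappa\le\rho s$.

**Step 1: The critical rate.** Suppose an admissible pair has $\min(\alpha,\beta)\le s$. If both are at most $s$, then (4) reads

$$(a,b)=(\alpha u,\beta u')-M(u,u').$$

If $\alpha\le s<\beta$, put $\tau=s/\beta$ and eliminate $u'$ to obtain

$$a+\tfrac\tau s\tilde Ab=\big(\alpha I-\tfrac\tau s\tilde A\tilde B\big)u .$$

The case $\beta\le s<\alpha$ is symmetric.

Each case has the form $\xi\in T\mathcal C$, with $d\le D\le2d^2$. Each has two parameters in $[0,1]$, namely $(\alpha/s,\beta/s)$ in the first case and $(\alpha/s,\tau)$ in the second. For fixed parameters, $T$ is deterministic with $|T|\le2s$, and $\xi$ is Gaussian with covariance at least $dI$. Lemma IV.1 applies after division by $\sqrt d$.

By Markov's inequality, $|a|,|b|\le d^3$ except with probability $O(d^{-3})$. On this event, rounding the parameters to a grid of mesh $d^{-11}$ creates an error of at most $d^{-11}(2sD+d^3)\le D^{-3}$. There are $O(d^{22})$ grid points, and each contributes probability at most $d^{-30}$. So, except with probability $O(d^{-3})$, every admissible pair has $\alpha,\beta>s$. In particular $\lambda_*\ge s$.

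**Step 2: The norms.** Define

$$\|v\|=\sup_{k\ge0}(2\kappa)^{-k}|M^k(v,0)|_\infty,\qquad\|w\|=\sup_{k\ge0}(2\kappa)^{-k}|M^k(0,w)|_\infty . \tag{7}$$

These are finite because $|M|\le\kappa$, and they dominate the maximum norm. Shifting $k$ by one gives $\|\tilde Aw\|\le2\kappa\|w\|$ and $\|\tilde Bv\|\le2\kappa\|v\|$.

Each entry of $(2\kappa)^{-k}M^k(a,0)$ is centred Gaussian with variance at most $4^{-k}m$. There are at most $n$ non-zero entries for $k=0$, and at most $n^2$ for other $k$. Therefore

$$\Pr\big(\|a\|>2\sqrt{m\ln n}\big)\le\frac2n+\sum_{k\ge1}2n^{2-2\cdot4^k}=O(1/n).$$

Also $h(a)\ge\sqrt{m\ln n}$, unless $h(g)\le\sqrt{\ln n}+1$ or the average of $g$ exceeds $1$. These two events have total probability at most $e^{-n^{1/3}}+e^{-n/2}$. The same estimates hold for $b$. Thus, with probability $1-O(1/d)$, we have $\ell_0\ge s$ and the game is bias-led.

**Step 3: Ties.** Suppose two specified entries of $u$ and one specified entry of $u'$ equal $1$. Then $(\alpha,\beta,u,u')$ lies in an affine space of dimension $n+m-3$. By (4), $(a,b)$ is a polynomial function of this tuple, so it lies in a null subset of $X$, which has dimension $n+m-2$. Ties in $u'$ are treated in the same way. The game is almost surely tie-free. ∎

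**Remark IV.1 (The norm bound has the right order).** Let $n=m$ and $\tilde A=\tilde B=\kappa\Pi$, with $\kappa=2\sqrt{n\ln n}$. With probability tending to one, $|a|_\infty,|b|_\infty<\kappa$. Then $u=-b/\kappa$ and $u'=-a/\kappa$ solve (4) with $\alpha=\beta=0$, and the corresponding $p,q$ are strictly positive. Choose $s,s'>0$ so that $x_i=e^{-sp_i}$ and $y_j=e^{-s'q_j}$ are probability vectors. By (5), this is an interior rest point for $\theta=0$, so no pure profile attracts all orbits.

### B. The Selected Profile

**Theorem IV.2 (Global convergence and selection in Gaussian games).** *Consider Gaussian games with any correlation $\Gamma\in[-1,1]$, as $d\to\infty$ with $\max(n,m)/d$ bounded. With probability $1-O(1/d)$ there is a pure profile $(i^*,j^*)$ such that, simultaneously for all $\theta\ge0$, all orbits of (1) converge to one point. That point is $(i^*,j^*)$ if $\theta\le\lambda_*$, and an interior rest point if $\theta>\lambda_*$. Moreover:*

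1. *$\lambda_*/(4nm\ln n\ln m)^{1/4}\to1$ in probability.*
2. *With probability tending to one,*
$$i^*=\arg\min_i\sum_jA_{ij}\Big((B\mathbf 1)_j-\min_k(B\mathbf 1)_k\Big), \tag{8}$$
*and symmetrically for $j^*$.*
3. *For each fixed $r\ge1$, the probability that row $i^*$ has the $r$-th smallest row sum of $A$ tends to*
$$\int_{\mathbb R}\frac{\psi(t)^{r-1}}{(1+\psi(t))^{r}}\,\varphi(t-1)\,dt,\qquad\psi(t)=e^{t-1/2}\Phi(t)-\Phi(t-1). \tag{9}$$
*These limits sum to one, and the same law holds for $j^*$ and $B$.*
4. *With probability tending to one, $(i^*,j^*)$ is not a Nash equilibrium.*

The law (9) depends on neither the correlation nor the ratio $n/m$. Numerical integration gives about $0.54$ for $r=1$.

The proof uses two standard facts.

- A standard Gaussian $n\times m$ matrix has norm at most $\sqrt n+\sqrt m+t$, except with probability at most $e^{-t^2/2}$ [13].
- Let $g_1,\dots,g_n$ be independent standard normals and $\ell=\sqrt{2\ln n}$. For suitable $\ell'=\ell+o(1)$, the points $\ell(g_i-\ell')$ converge to a Poisson process of intensity $e^{-\eta}d\eta$ [14].

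We write $O_P$ and $o_P$ for orders of magnitude in probability.

*Proof.* **Step 1: Convergence and the threshold.** Write $B^\top=\Gamma A+\sqrt{1-\Gamma^2}\,A'$, with $A'$ an independent copy of $A$. The components $\Pi A\Pi$, $\Pi A\mathbf 1$ and $\mathbf 1^\top A\Pi$ come from orthogonal projections of a standard Gaussian matrix, so they are independent. The same holds for $A'$.

The interactions depend only on the first components, $a$ on the second, and $b$ on the third. Thus $(\tilde A,\tilde B)$, $a$ and $b$ are independent, and the biases have the laws in Theorem IV.1. Condition on the interactions and apply that theorem with $\kappa=2(\sqrt n+\sqrt m)$. This proves the convergence statement.

For the rest of Steps 1–3, divide all payoffs by $\sqrt m$. Then $a=\Pi g$ and $\kappa=O(1)$. We use the norms (7) and the solution of (4) given by Theorem III.1. Since $|\tilde Au'|_\infty,|\tilde Bu|_\infty\le8\kappa$,

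$$\alpha=h(a)+O(1),\qquad\beta=h(b)+O(1).$$

In probability, $h(a)\sim\ell$ and $h(b)\sim\sqrt{2(n/m)\ln m}$. Undoing the scaling proves statement 1.

**Step 2: The formula for $i^*$.** Put

$$\pi=a+\frac{\tilde Ab}{h(b)}=-\frac{\Pi A\,(h(b)\mathbf 1-b)}{h(b)} .$$

The right side of (8) is the maximiser of $\pi$. Both $\pi$ and $\alpha u$ are within $8\kappa$ of $a$ in the maximum norm. Their maximisers therefore lie in

$$S=\{i:a_i\ge h(a)-16\kappa\}.$$

With probability tending to one, $h(g)\ge\ell-1$. The expected number of entries of $g$ above $\ell-1-16\kappa$ is at most $e^{O(\ell)}$. Hence $\ln|S|=O_P(\ell)$.

Substituting (4) into itself gives

$$\alpha u=a+\frac{\tilde Ab}{\beta}+\frac{\tilde A\tilde Ba}{\alpha\beta}+\frac{\tilde A\tilde B\tilde Au'}{\alpha\beta}.$$

By (7), the last term has maximum norm $O_P(\ell^{-2})$. Write $\tilde A\tilde Ba=\chi a+\xi$, with $\xi\perp a$ and $|\chi|\le\kappa^2$.

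The law of $(\tilde A,\tilde B)$ is invariant under $(\tilde A,\tilde B)\mapsto(U\tilde A,\tilde BU^\top)$ for orthogonal $U$ fixing $\mathbf 1$. So, given $(a,b)$, the directions of $\tilde Ab$ and $\xi$ are uniform in $X_n$ and $X_n\cap a^\perp$ respectively. Both vectors have length $O_P(\sqrt n)$. A coordinate of a uniform unit vector in a $k$-dimensional subspace exceeds $t$ in modulus with probability at most $2e^{-kt^2/2}$. Since $S$ depends only on $a$, a union bound gives

$$\max_{i\in S}\big(|(\tilde Ab)_i|+|\xi_i|\big)=O_P(\sqrt\ell).$$

Finally, $1/\beta-1/h(b)=O_P(\ell^{-2})$, and $a_i=h(a)+O(1)$ on $S$. It follows that, uniformly on $S$,

$$\alpha u_i=\pi_i+\frac{\chi\,h(a)}{\alpha\beta}+O_P(\ell^{-3/2}). \tag{10}$$

Given $b$, we may write $\pi=\Pi(g+\varepsilon\zeta)$. Here $\zeta$ is standard Gaussian and independent of $g$, and $\varepsilon=|b|/(\sqrt m\,h(b))$. We have $\varepsilon\ell\to1$ in probability. By the Poisson limit, $\ell$ times the gap between the two largest entries of $\pi$ converges in law to a strictly positive variable. The error in (10) is of smaller order than this gap, which proves statement 2.

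**Step 3: The rank.** By Step 2 we may take $i^*$ to maximise $\eta_i+\varepsilon\ell\zeta_i$, where $\eta_i=\ell(g_i-\ell')$. Small row sums correspond to large $\eta_i$. The pairs $(\eta_i,\zeta_i)$ converge to a Poisson process of intensity $e^{-\eta}\varphi(\zeta)\,d\eta\,d\zeta$.

We first check that the maximiser does not escape in this limit. Given $b$, the vector $\zeta-\varepsilon g$ is independent of $g+\varepsilon\zeta$. Hence $\zeta_{i^*}-\varepsilon g_{i^*}=O_P(1)$, and so $\zeta_{i^*}=O_P(1)$. Comparison with the index that maximises $g$ now gives $\eta_{i^*}=O_P(1)$. The rank of $i^*$ therefore converges to the $\eta$-rank of the Poisson point that maximises $\eta+\zeta$.

In the coordinates $(s,\zeta)$ with $s=\eta+\zeta$, the intensity is $e^{1/2-s}\varphi(\zeta-1)$. The maximising point $(s,t)$ thus has $t\sim N(1,1)$, and $U=e^{1/2-s}$ is an independent standard exponential variable. Given this point, the others form the original process restricted to $\eta+\zeta<s$. The number of them with $\eta>s-t$ is Poisson with mean

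$$\int_{-\infty}^t(e^{t-s}-e^{\zeta-s})\,\varphi(\zeta)\,d\zeta=U\psi(t).$$

Averaging over $U$ gives a geometric law with mean $\psi(t)$. Averaging over $t$ gives (9).

**Step 4: Failure of the Nash property.** Return to the original scale, in which $(\Pi A)_{ij}=\tilde A_{ij}-a_i/m$ and $|a|_\infty/m=o_P(1)$. Fix $k$, and take each player's $k$ actions with smallest row sums. These actions are determined by $(a,b)$, so they are independent of $\tilde A$.

The $k^2$ corresponding entries of $\tilde A$ are $O_P(1)$, whereas the maximum of each of the $k$ corresponding columns tends to infinity in probability. With probability tending to one, none of these $k^2$ profiles is a Nash equilibrium. Letting $k\to\infty$ and using statement 3 completes the proof. ∎

An interior orbit of the expected-utility replicator flow without memory loss can converge only to a Nash equilibrium [10]. So, with probability tending to one, the profile reached from every prior under logarithmic payoffs is reached from no interior prior under expected utility.

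### C. Above the Threshold

In large square games the transition at $\lambda_*$ is abrupt. Once memory loss exceeds the threshold by a fixed proportion, every action has vanishing probability.

**Proposition IV.1 (The interior attractor).** *In $n\times n$ Gaussian games, let $\theta=\tau\sqrt{2n\ln n}$ with $\tau>1$ fixed, and put $\nu=\tau-\sqrt{\tau^2-1}$. At the attracting rest point,*

$$\max_ix_i=n^{-(1-\nu)^2+o_P(1)} .$$

*Proof.* Divide the payoffs and $\theta$ by $\sqrt n$, so that $\theta=\tau\ell$. At the rest point put $\nu_1=L(w)/(\tau\ell^2)$, $\nu_2=L(v)/(\tau\ell^2)$ and $\bar\nu=\max(\nu_1,\nu_2)$. By (3), $z=(\nu_1\ell a,\nu_2\ell b)+Mz/\theta$. In the norms (7), this gives $\|z\|=O_P(\ell^2\bar\nu)$, and the last term is $O_P(\ell\bar\nu)$. Then (2) gives $\tau\bar\nu\le\frac12+(1+o_P(1))\bar\nu$, so $\bar\nu=O_P(1)$.

The free energy of the random energy model [15, Ch. 9] is

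$$\frac{L(s\ell a)}{\ln n}\to F(s)=\begin{cases}1+s^2,&0\le s\le1,\\2s,&s\ge1,\end{cases}$$

in probability. The convergence is locally uniform because the left side is monotone in $s\ge0$. Hence $2\tau\nu_1=F(\nu_2)+o_P(1)$ and $2\tau\nu_2=F(\nu_1)+o_P(1)$.

The map $F/(2\tau)$ is a contraction with fixed point $\nu<1$, so $\nu_1,\nu_2\to\nu$. Finally, $\ln\max_ix_i=h(v)-L(v)=(2\nu-1-\nu^2+o_P(1))\ln n$. ∎

## V. Conclusion

In almost all large Gaussian games with comparable numbers of actions, Bayesian replicator dynamics have no interior cycles or chaotic attractors, and their limit does not depend on the prior. This holds at every correlation and every rate of memory loss. The critical rate $\lambda_*$ sets both the speed at which beliefs collapse and the amount of forgetting needed to prevent collapse. The inversion of dominance in [1] has a counterpart in these games: the agents commit to actions whose average payoffs are among the lowest.

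The random-game results are asymptotic. They exploit a factor $\sqrt{\ln n}$, and our constants, which are not optimised, give no information at sizes accessible to simulation. We have not bounded the transient before an orbit enters the invariant cone, and we do not claim that the pure attractor is Lyapunov stable. Theorem IV.1 allows general interactions but needs Gaussian biases. Whether Theorem IV.2 holds for other payoff distributions remains open.

## Appendix A: Proof of Theorem III.1

Dividing $A$, $B$ and $\theta$ by $\ell_0$ only rescales time. We may therefore assume $h(a),h(b),\lambda_*\ge1$ and $\|Mz\|\le\rho\|z\|$, where $\|(v,w)\|=\max(\|v\|,\|w\|)$.

**Step 1: The cone.** Let $i_0$ and $j_0$ index largest entries of $a$ and $b$. Put $\hat a=a/h(a)$ and $\hat b=b/h(b)$. For $z=(v,w)$ define

$$\gamma_1(z)=v_{i_0},\qquad\gamma_2(z)=w_{j_0},\qquad r(z)=z-(\gamma_1\hat a,\gamma_2\hat b),$$

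$$G(z)=\min(\gamma_1,\gamma_2)-8\|r(z)\|,\qquad K=\{z:G(z)\ge0\}.$$

Since $|\gamma_k|\le\|z\|$ and $\|r(z)\|\le3\|z\|$, the function $G$ is $25$-Lipschitz. It is also concave and positively homogeneous. Thus $K$ is a closed convex cone. It is pointed, and its interior $K^\circ$ contains the non-empty set $\{G>0\}$. We have $Ec\in K$ for $c\ge0$, and $\|z\|\le3\max(\gamma_1,\gamma_2)$ on $K$.

We claim that

$$z\in K\setminus\{0\},\ \ c_k\ge\gamma_k(z)/8\ \ (k=1,2)\quad\Longrightarrow\quad Mz+Ec+z/8\in K^\circ. \tag{A1}$$

Indeed, both $\gamma$-coordinates of $Ec+z/8$ are at least $(\gamma_1+\gamma_2)/8$, and its remainder is $r(z)/8$. So $G(Ec+z/8)\ge\max(\gamma_1,\gamma_2)/8$. Adding $Mz$ lowers $G$ by at most $75\rho\max(\gamma_1,\gamma_2)$, which is strictly less.

This gives an *invariance principle*. Suppose that on $[t_0,t_1]$ we have $\dot D=MD+Ec$, $D\in K$ and $c_k\ge\gamma_k(D)/8$. Then the derivative of $e^{t/8}D$ lies in $K$. If $D(t_0)\in K^\circ$, it follows that $D(t_1)\in K^\circ$. Such a curve has no first time of contact with $\partial K$.

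**Step 2: Entry into the cone.** We show that every relaxed orbit with exponent at least $1$ eventually enters $K^\circ$ and stays there. Put

$$I(t)=\int_0^t\|Z\|,\qquad S_1(t)=h(a)\int_0^tc_2,\qquad S_2(t)=h(b)\int_0^tc_1 .$$

All three are non-decreasing. Integrating (6) gives

$$Z(t)=(S_1\hat a,S_2\hat b)+e(t),\qquad\|e(t)\|\le\|Z(0)\|+\rho I(t).$$

In particular $S_k\le\|Z\|+\|e\|$. If $I(T)=O(2^T)$, then $S_k(T)\le\int_T^{T+1}S_k=O(2^T)$, and the exponent is at most $\ln2<1$. Hence $I(T)$ is not $O(2^T)$. It follows that $I\to\infty$, and that $I(T)\ge2I(T-1)$ for arbitrarily large $T$.

Fix such a $T$ with $\rho I(T)>\|Z(0)\|$, and write $I=I(T)$. Then $\|e\|\le2\rho I$ on $[0,T]$, and

$$\frac I2\le\int_{T-1}^T\|Z\|\le2\int_{T-1}^T(S_1+S_2)+2\rho I .$$

By symmetry we may assume $\int_{T-1}^TS_1\ge I/9$. Then $S_1(T)\ge I/9$. Since $c_1\ge V_{i_0}\ge S_1-2\rho I$, we also have

$$S_2(T)\ge\int_{T-1}^Tc_1\ge I/10 .$$

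Therefore $G(Z(T))\ge I/10-50\rho I>0$. Because $c_k\ge\gamma_k(Z)$, the invariance principle keeps $Z$ in $K^\circ$ from then on.

By Proposition II.1, this applies to every orbit of (3). It also applies to the relaxed orbit of every admissible pair, since $\sqrt{\alpha\beta}\ge\lambda_*\ge1$.

**Step 3: The dominant eigenvalue.** Consider the map

$$(u,u')\mapsto\left(\frac{a+\tilde Au'}{h(a+\tilde Au')},\ \frac{b+\tilde Bu}{h(b+\tilde Bu)}\right)$$

on the ball $\|(u,u')\|\le4$. The first numerator has norm at most $2h(a)+4\rho$, and its denominator is at least $h(a)-4\rho$. The second component is similar. The map is therefore continuous and sends the ball into itself.

Brouwer's theorem gives a solution of (4) in this ball, with $h(u)=h(u')=1$. Its largest entries $i^*,j^*$ are unique because the game is tie-free. Put

$$\lambda=\sqrt{\alpha\beta}\ge\lambda_*,\qquad z^*=(v^*,w^*)=(\sqrt\alpha\,u,\sqrt\beta\,u'),\qquad Jz=Mz+E(v_{i^*},w_{j^*}).$$

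Then $Jz^*=\lambda z^*$, and $z^*\in K^\circ$ by Step 2.

From $v^*_{i^*}\ge v^*_{i_0}$ and $\|r(z^*)\|\le\gamma_1(z^*)/8$ we obtain $\hat a_{i^*}\ge7/8$. Consequently $v_{i^*}\ge\frac34\gamma_1(z)$ for all $z\in K$, and likewise $w_{j^*}\ge\frac34\gamma_2(z)$. By (A1), the map $z\mapsto Jz+z/8$ sends $K\setminus\{0\}$ into $K^\circ$.

The Perron–Frobenius theorem for cones [16, Ch. 1] applies to any such map. Its spectral radius is an algebraically simple eigenvalue and exceeds all other eigenvalues in modulus. This is the only eigenvalue with an eigenvector in $K$, and it has a left eigenvector that is positive on $K\setminus\{0\}$.

Thus $\lambda$ is a simple eigenvalue of $J$, and all others have smaller real part. Let $\phi$ be its left eigenvector, with $\phi(z^*)=1$. Every relaxed orbit satisfies

$$\dot Z=JZ+E\epsilon,\qquad\epsilon=(c_1-V_{i^*},\,c_2-W_{j^*})\ge0 .$$

Since $(a,0)$ and $(0,b)$ lie in $K\setminus\{0\}$, there is $\delta>0$ with

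$$\frac d{dt}\big(e^{-\lambda t}\phi(Z)\big)=e^{-\lambda t}\phi(E\epsilon)\ge\delta e^{-\lambda t}(\epsilon_1+\epsilon_2)\ge0. \tag{A2}$$

Apply this to the relaxed orbit $e^{\sigma t}Z(0)$ of an arbitrary admissible pair. Step 2 gives $\phi(Z(0))>0$, so $\sigma\ge\lambda$. Hence $\lambda=\lambda_*$.

**Step 4: Distances between orbits.** The formula $\|\zeta\|_*=\inf\{s>0:sz^*\pm\zeta\in K\}$ defines a norm on $X$. We claim that two orbits $z,z'$ of (3) that lie in $K^\circ$ from time $t_0$ onwards satisfy

$$\|z(t)-z'(t)\|_*\le e^{(\lambda-\theta)(t-t_0)}\|z(t_0)-z'(t_0)\|_*\qquad(t\ge t_0). \tag{A3}$$

Subscripts $v,w$ will denote the two blocks of a vector in $X$. The difference $\zeta=e^{\theta t}(z-z')$ satisfies

$$\dot\zeta=M\zeta+E(\bar x\cdot\zeta_v,\ \bar y\cdot\zeta_w),$$

where the probability vectors $\bar x,\bar y$ are the averages of $\nabla L$ over the segments $[v',v]$ and $[w',w]$.

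At any point of $K^\circ$, convexity of $L$ and (2) give

$$0\le L(v)-L(0)\le\nabla L(v)\cdot v\le\big(\nabla L(v)\cdot\hat a+\tfrac18\big)\gamma_1 .$$

Since $\gamma_1>0$ there, the number $k=\bar x\cdot\hat a$ is at least $-1/8$.

Choose $s>e^{-\lambda t_0}\|\zeta(t_0)\|_*$, and put $Y=se^{\lambda t}z^*$ and $D^\pm=Y\pm\zeta$. Both curves $D^\pm$ start in $K^\circ$. They satisfy $\dot D^\pm=MD^\pm+Ec^\pm$, with

$$c_1^\pm=\big[h(Y_v)-\bar x\cdot Y_v\big]+\bar x\cdot D^\pm_v$$

and the analogous $c_2^\pm$.

While both curves lie in $K$, the number $\gamma=\gamma_1(D^\pm)$ lies between $0$ and $2\gamma_1(Y)$. The last term above is at least $(k-\frac18)\gamma$. The bracket is non-negative, and it is also at least $(\frac78-k)\gamma_1(Y)$. There are two cases.

- If $k\ge\frac14$, then $c_1^\pm\ge\gamma/8$.
- If $-\frac18\le k<\frac14$, then $c_1^\pm\ge\big(\frac12(\frac78-k)+k-\frac18\big)\gamma\ge\gamma/4$.

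The same argument applies to $c_2^\pm$. By the invariance principle, there is no first time at which either curve meets $\partial K$. Letting $s$ decrease to its lower bound proves (A3).

Now take $z'$ to be a forward time shift of $z$, divide by the shift, and let it tend to zero. This shows that every orbit satisfies

$$\|\dot z(t)\|=O(e^{(\lambda-\theta)t}). \tag{A4}$$

**Step 5: The three regimes.** Suppose $\theta>\lambda$. By (A4), every orbit converges in $X$, necessarily to a rest point. By (A3), all orbits have the same limit. This proves statement 2.

For $\theta\le\lambda$, put $U=e^{(\theta-\lambda)t}z=e^{-\lambda t}Z$. Then

$$\dot U=JU-\lambda U+e^{-\lambda t}E\epsilon .$$

The homogeneous part of this equation is exponentially stable on $\ker\phi$. By (A2), $\phi(U)$ is non-decreasing, and by Step 2 it is eventually positive.

Suppose $\theta<\lambda$. By (A4), $U$ is bounded, so $\phi(U)$ converges to some $C>0$. By (A2), the forcing term is integrable. Variation of constants then shows that the component of $U$ in $\ker\phi$ tends to zero. Hence $U\to Cz^*$.

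Suppose $\theta=\lambda$. Then $U=z$, and the forcing term is $E(-\ln x_{i^*},-\ln y_{j^*})$. By (A4) and (A2) it is bounded, so $z=\phi(z)z^*+O(1)$. If $\phi(z)$ were bounded, then $z$ would be bounded and $-\ln x_{i^*}$ would stay above a positive constant. By (A2), $\phi(z)$ would then grow at least linearly, a contradiction. Hence $\phi(z)\to\infty$.

In both cases $v_{i^*}-v_i\to\infty$ for all $i\ne i^*$, and $w_{j^*}-w_j\to\infty$ for all $j\ne j^*$. The orbit converges to $(i^*,j^*)$, which proves statement 1. ∎
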